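# When is an earlier dose better? Timing of cytotoxic therapy in a phase-field model of prostate cancer growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A course of chemotherapy is specified by how much drug is given and by when it is given. In the phase-field model of prostate cancer of Colli, Gomez, Lorenzo, Marinoschi, Reali, and Rocca, the computed optimal cytotoxic effect falls in time for one objective and rises for two others. Here, we ask when advancing a dose can only decrease the tumor, at every point and every time. We first consider the tumor equation in the whole space, with proliferation independent of the nutrient. We prove that this property holds if and only if the initial tumor satisfies Modica's gradient inequality. For such tumors of finite volume, optimal protocols are nonincreasing, even for nonconvex toxicity costs. If Modica's inequality holds up to a factor $\Lambda$, it suffices to multiply the advanced dose by $\Lambda$. In the bistable range this factor is sharp, and we also treat arbitrary initial data: an explicit time-dependent Modica inequality shows that tumors are ordered by the cumulative dose weighted with $1-e^{-\kappa t}$. For the complete system in a convex domain we obtain an explicit factor, which is close to one for mature tumors far from the boundary and very weak nutrient coupling. Finally, we show that the nutrient can reverse the order. For large spherical tumors, in a limit of thin interface and fast nutrient, one explicit number decides whether early or late dosing is better.

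## 1 Introduction

Whether a fixed amount of a cytotoxic drug should be delivered early or spread over time is an old question in oncology [3]. It arises concretely in the work of Colli, Gomez, Lorenzo, Marinoschi, Reali, and Rocca [1] on the phase-field model of prostate cancer (PCa) introduced in [2]. They prove that optimal therapies exist and derive first order conditions. In their simulations, the optimal cytotoxic effect decreases in time when the tumor is penalized throughout the treatment. It increases when only the final tumor and the serum prostate specific antigen (PSA) are penalized. Their analysis does not address either shape.

For ordinary differential equations, timing questions can often be settled by geometric control theory [4], also in bistable models [5, 6]. For reaction–diffusion equations, Trélat, Zhu, and Zuazua [7] control the same cubic nonlinearity through its threshold, and Mazari [8] proves bang-bang properties for bilinear controls. Later work on the PCa model includes the reconstruction of earlier tumor states [9]. These results do not order the solutions of a parabolic equation driven by two protocols that cross. The closest statement we know is due to Gassiat, Gess, Lions, and Souganidis [10]: solutions of first order Hamilton–Jacobi equations with a convex Hamiltonian are monotone in the driving path when its endpoints are fixed.

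Here, we show that timing in the PCa model is governed by Modica's inequality $\frac\lambda2|\nabla\phi|^2\le F(\phi)$ [11]. Our results are of three kinds.

1. In $\mathbb R^d$, with constant net proliferation, tumors are ordered by the cumulative dose exactly when the initial datum satisfies Modica's inequality (Theorem 4.3). For steeper data we find a conversion factor between early and late doses, which is sharp in the bistable range (Theorem 4.2). In that range, a weighted order holds for all data (Theorem 4.4).
2. For the complete system of [1] in a convex domain, under explicit smallness conditions, the order and the monotonicity of optimal controls persist up to an explicit factor (Theorem 5.2). A terminal cost alone therefore does not explain a rising dose.
3. Nutrient feedback does produce rising doses. We find the threshold for large spherical tumors in a singular limit (Theorem 6.2).

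The preservation of Modica's inequality by the Allen–Cahn flow is due to Ilmanen [12]. See [13] for further parabolic versions and [14] for a forcing of the present type. Soner [15] removed the assumption on the initial datum in the sharp-interface limit. Bounding the gradient by a function of time and of the solution is also a known method [16]. We need a bound at fixed interface width whose error is proportional to $\phi(1-\phi)$ and integrable at infinite time. Estimate (3.7) provides it and appears to be new.

Section 2 recalls the model. Section 3 contains the gradient estimates, which we use in Section 4 to compare protocols. Section 5 treats the complete system, Section 6 the reversal, and Section 7 collects our conclusions.

## 2 Mathematical model

### 2.1 Prostate cancer model

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, $Q_T=(0,T)\times\Omega$, and $\Sigma_T=(0,T)\times\partial\Omega$. The tumor phase field $\phi$, the nutrient $\sigma$, and the tissue PSA $p$ solve

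$$\phi_t-\lambda\Delta\phi+F'(\phi)=(m(\sigma)-U)h'(\phi)\quad\text{in }Q_T,\tag{2.1}$$

$$\sigma_t-\eta\Delta\sigma+\gamma_h\sigma+\gamma_{ch}\sigma\phi=S_h+(S_{ch}-S)\phi\quad\text{in }Q_T,\tag{2.2}$$

$$p_t-D\Delta p+\gamma_pp=\alpha_h+\alpha_{ch}\phi\quad\text{in }Q_T,\tag{2.3}$$

$$\phi=0,\quad\partial_\nu\sigma=\partial_\nu p=0\ \text{ on }\Sigma_T,\qquad(\phi,\sigma,p)(0)=(\phi_0,\sigma_0,p_0).\tag{2.4}$$

Here $F(\phi)=M\phi^2(1-\phi)^2$ and $h(\phi)=M\phi^2(3-2\phi)$. We write $\gamma_{ch}=\gamma_c-\gamma_h$, $S_{ch}=S_c-S_h$, and $\alpha_{ch}=\alpha_c-\alpha_h$, and assume $\alpha_{ch}\ge0$. All other constants are positive. The net proliferation $m$ is smooth, with $m,m',m''$ bounded; in [1] it is an increasing arctangent.

As in the simulations of [1], the drug effects depend on time only. They are admissible if $0\le U\le U_{\max}$ and $0\le S\le S_{\max}\le S_c$. For bounded nonnegative data with $\phi_0\le1$ there is a unique solution, and $0\le\phi\le1$, $\sigma\ge0$ [1, Theorem 3.2].

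By the *free tumor equation* we mean (2.1) in $\mathbb R^d$, with constant $m$ and measurable $\phi_0:\mathbb R^d\to[0,1]$. It describes a tumor that feels neither the organ boundary nor changes in the nutrient. For this equation, any bounded measurable $U\ge0$ is allowed. We set

$$a(r)=r(1-r),\qquad\ell=\sqrt{\lambda/(2M)},\qquad\Theta(y)=(1+e^{-y})^{-1}.$$

Modica's inequality then reads $\ell|\nabla\phi|\le a(\phi)$.

### 2.2 Optimal control problem and order of protocols

Treatment starts at a time $t_0\ge0$, before which $U=S=0$. The functional of [1], with the zero tumor targets used there, is

$$\begin{aligned}J={}&\frac{k_1}2\int_{t_0}^T\!\!\int_\Omega\phi^2+\frac{k_2}2\int_\Omega\phi(T)^2+k_3\int_\Omega\phi(T)+\frac{k_4}2\int_{t_0}^T\Big[\Big(\int_\Omega p-p_\Omega\Big)^+\Big]^2\\&+k_5\int_\Omega p(T)+\frac{k_6}2\int_{t_0}^TU^2+\frac{k_7}2\int_{t_0}^TS^2,\end{aligned}\tag{2.5}$$

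where $k_i\ge0$ and $p_\Omega\in L^2(t_0,T)$. We take $t_0=0$ except in Section 5.

**Definition 2.1.** We write $U_1\succeq U_2$ if $\int_0^t(U_1-U_2)\,ds\ge0$ for all $t\in[0,T]$.

Moving part of a dose to an earlier time increases a protocol in this order. Throughout, $\phi_1$ and $\phi_2$ correspond to $U_1$ and $U_2$, all other data being equal.

## 3 Gradient estimates

Results are stated in the original units. In the computations of Sections 3–5 we measure lengths in units of $\ell$ and times in units of $1/(2M)$, so that $\lambda=1$ and $M=1/2$. Equation (2.1) becomes

$$\phi_t-\Delta\phi=f(\phi):=a(\phi)\big(c-a'(\phi)\big),\qquad c=3(m(\sigma)-U).\tag{3.1}$$

We often omit the argument $\phi$. Since $a'^2=1-4a$ and $a''=-2$,

$$f'=ca'-1+6a,\qquad4a-f'=\tfrac12\big((a'-c)^2+1-c^2\big).\tag{3.2}$$

Let $\mathcal L=\partial_t-\Delta-f'(\phi)$, and let $\mathcal T(t,s)$ be its evolution operator, with the Dirichlet condition when the domain is bounded. For $t>s$ it maps nonzero nonnegative functions to positive ones.

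We use standard parabolic regularity and the maximum principle for bounded distributional subsolutions. We also use Kato's inequality: if $\mathcal Lv\le g$ with $v,g$ locally bounded, then $\mathcal Lv^+\le\mathbf 1_{\{v>0\}}g$.

**Hypotheses.** The *bistable range*, which is the range considered in [2], is defined by

$$|m(\sigma)-U|\le\mu<1/3.\tag{H}$$

When (H) is assumed, we set

$$\kappa=M(1-9\mu^2),\qquad\omega(t)=\frac{1-9\mu^2}{4(e^{\kappa t}-1)}.$$

In the normalized units,

$$4a-f'\ge\kappa,\qquad\omega_t=-\kappa\omega-2\omega^2,\qquad2\omega=\frac{d}{dt}\log(1-e^{-\kappa t}).\tag{3.3}$$

**Lemma 3.1.** *Let $\phi$ solve (3.1) and let $y(t,r)$ be smooth, with primes denoting derivatives in $r$. Then*

$$\mathcal L[y(t,\phi)]=y_t-y''|\nabla\phi|^2+fy'-f'y.\tag{3.4}$$

*In particular, whatever $c$ is,*

$$\mathcal L[a(\phi)]=2\big(|\nabla\phi|^2-a^2\big).\tag{3.5}$$

**Proof.** The first formula is the chain rule. For the second, note that $fa'-f'a=-a^2(f/a)'=-2a^2$. $\square$

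A small dose changes $\phi$ by a multiple of $a(\phi)$. Identity (3.5) says that this profile is a subsolution of the linearized equation exactly where Modica's inequality holds.

**Theorem 3.2.** *Let $\phi$ solve the free tumor equation.*

*(i) If $\Lambda\ge1$ and $\phi_0$ is Lipschitz with*

$$\ell|\nabla\phi_0|\le\Lambda\,a(\phi_0)\quad\text{a.e.},\tag{3.6}$$

*then $\ell|\nabla\phi|\le\Lambda\,a(\phi)$ for all $t>0$.*

*(ii) Under (H), for every initial datum and all $t>0$,*

$$\ell^2|\nabla\phi|^2\le a(\phi)^2+\omega(t)\,a(\phi).\tag{3.7}$$

**Proof.** As $c$ does not depend on $x$, we have $\mathcal L\partial_i\phi=0$, whence $\mathcal L|\nabla\phi|\le0$. Suppose that $y\ge0$ is concave in $r$ and

$$\mathcal Dy:=y_t-y^2y''+fy'-f'y\ge0.$$

By (3.4), the function $v=|\nabla\phi|-y(t,\phi)$ satisfies

$$\mathcal Lv\le-\mathcal Dy+y''\big(|\nabla\phi|^2-y^2\big).$$

The right-hand side is nonpositive on $\{v>0\}$. Hence $\mathcal Lv^+\le0$, and the inequality $v\le0$ is preserved in time.

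For (i), take $y=\Lambda a$, for which $\mathcal Dy=2\Lambda(\Lambda^2-1)a^2\ge0$.

For (ii), take $y=\sqrt P$ with $P=a^2+\omega a$. This is an increasing concave function of $a$, hence concave in $r$. We compute

$$P'=(2a+\omega)a',\qquad P''+2f'=2(ca'-\omega),\qquad\tfrac12P'+f=\tfrac12\omega a'+ca.$$

Using (3.3) and $a\le1/4$, we obtain

$$\begin{aligned}2y\,\mathcal Dy&=P_t-P(P''+2f')+P'\big(\tfrac12P'+f\big)\\&=a\big[\omega_t+\omega(4a-f')\big]+\tfrac12\omega^2\ \ge\ a\big[\omega_t+\kappa\omega+2\omega^2\big]=0.\end{aligned}$$

Suppose first that $\phi_0$ is Lipschitz with values in a compact subset of $(0,1)$. The same is then true of $\phi(t)$, uniformly on $[0,T]$. Since $\omega(0+)=\infty$, we have $v<0$ for small $t$, and (3.7) follows. A general $\phi_0$ is an a.e. limit of such data. The corresponding solutions and their gradients converge locally uniformly for $t>0$, so (3.7) passes to the limit. $\square$

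## 4 Comparison of protocols

In this section $\phi$ solves the free tumor equation. The effect at $(t,x)$ of a dose given at time $s\le t$ is measured by

$$K(s)=K(s;t,x)=\big[\mathcal T(t,s)\,a(\phi(s))\big](x)\ge0.$$

Indeed, let $\phi^\vartheta$ and $K^\vartheta$ correspond to $U_2+\vartheta(U_1-U_2)$. Differentiation in $\vartheta$ and Duhamel's formula give

$$(\phi_2-\phi_1)(t,x)=3\int_0^1\!\!\int_0^t(U_1-U_2)(s)\,K^\vartheta(s;t,x)\,ds\,d\vartheta.\tag{4.1}$$

Moreover, (3.5) yields, for $0<s<s'\le t$,

$$K(s)-K(s')=2\int_s^{s'}\mathcal T(t,\tau)\big(a^2-|\nabla\phi|^2\big)(\tau)\,d\tau.\tag{4.2}$$

**Lemma 4.1.** *(i) If $g\succeq0$, $k\ge0$ is nonincreasing, and $gk\in L^1(0,t)$, then $\int_0^tgk\ge0$.*

*(ii) Let $K$ be bounded and measurable, with $0\le K(s')\le\Lambda K(s)$ for $t_0<s\le s'\le t$. If $U_1,U_2\ge0$ vanish before $t_0$ and $U_1\succeq\Lambda U_2$, then $\int_{t_0}^t(U_1-U_2)K\ge0$.*

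**Proof.** For (i), write $k=\int_0^\infty\mathbf 1_{\{k>y\}}dy$. Each set $\{k>y\}$ is an initial interval.

For (ii), the function $\overline K(s)=\sup_{[s,t]}K$ is nonincreasing, and $K\le\overline K\le\Lambda K$. Thus $(U_1-U_2)K\ge(U_1/\Lambda-U_2)\overline K$, and (i) applies on $(t_0,t)$. $\square$

**Theorem 4.2.** *If $\phi_0$ satisfies (3.6) with $\Lambda\ge1$, then*

$$U_1\succeq\Lambda U_2\quad\Longrightarrow\quad\phi_1\le\phi_2\ \text{ in }[0,T]\times\mathbb R^d.$$

*If $|m|<1/3$, the factor is sharp. For $\phi_0=\Theta(\Lambda x_1/\ell)$, any $\Lambda'\in(0,\Lambda)$, and all large $T$, there are protocols with $U_1\succeq\Lambda'U_2$ and $\phi_1(T,x)>\phi_2(T,x)$ at some point $x$.*

**Proof.** Let $Y=\max\{a,|\nabla\phi|\}=a+(|\nabla\phi|-a)^+$. Kato's inequality, $\mathcal L|\nabla\phi|\le0$, and (3.5) give

$$\mathcal LY\le\mathbf 1_{\{|\nabla\phi|\le a\}}\,\mathcal La\le0.$$

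By Theorem 3.2(i), $a\le Y\le\Lambda a$. Therefore, for $0<s<s'$,

$$a(\phi(s'))\le Y(s')\le\mathcal T(s',s)Y(s)\le\Lambda\,\mathcal T(s',s)\,a(\phi(s)).$$

Applying $\mathcal T(t,s')$ gives $K(s')\le\Lambda K(s)$. This holds for every protocol, so the first claim follows from (4.1) and Lemma 4.1(ii).

For sharpness, let $\phi$ be the untreated solution with $\phi_0=\Theta(\Lambda x_1)$. Since $\partial_1\phi_0=\Lambda a(\phi_0)$, we have $K(0;T,\cdot)=\partial_1\phi(T)/\Lambda$. The function $\phi(T)$ has limits $0$ and $1$ as $x_1\to\mp\infty$, so $\phi(T,x)=1/2$ for some $x$. At this point (3.7) gives

$$K(0;T,x)\le\Lambda^{-1}\sqrt{1+4\omega(T)}\;K(T;T,x).$$

Thus $\Lambda'K(0)<K(T)$ for large $T$. Take $U_1=\epsilon\Lambda'\mathbf 1_{(0,\tau)}$ and $U_2=\epsilon\mathbf 1_{(T-\tau,T)}$. By continuity of $K$, the right-hand side of (4.1) is negative if first $\tau$ and then $\epsilon$ is chosen small. $\square$

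**Theorem 4.3.** *For any $T>0$ and any initial datum, the following are equivalent.*

*(a) $U_1\succeq U_2$ implies $\phi_1\le\phi_2$ in $(0,T]\times\mathbb R^d$.*

*(b) $\phi_0$ has a Lipschitz representative with $\frac\lambda2|\nabla\phi_0|^2\le F(\phi_0)$ a.e.*

*If (b) holds and $0<\int\phi_0<\infty$, then $\phi_1(T)<\phi_2(T)$ everywhere whenever $U_1\succeq U_2$ and $U_1\ne U_2$.*

**Proof.** Theorem 4.2 with $\Lambda=1$ shows that (b) implies (a).

Assume (a), and apply it to $U_1=\epsilon\mathbf 1_{(s,s+\tau)}$ and $U_2=\epsilon\mathbf 1_{(s',s'+\tau)}$ with $0<s<s'<t$. Divide (4.1) by $\epsilon\tau$, and let $\epsilon\to0$ and then $\tau\to0$. It follows that the kernel of the untreated solution is nonincreasing in $s$. Now take $s'=t$ in (4.2), divide by $t-s$, and let $s\uparrow t$. This gives $|\nabla\phi(t)|\le a(\phi(t))$ for every $t\in(0,T]$.

The functions $\phi(t)$ are thus equi-Lipschitz. As $t\to0$ they converge to $\phi_0$ in $L^1_{\rm loc}$, hence locally uniformly to a Lipschitz representative. Their gradients converge weakly-star, and (b) follows.

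Finally, assume (b) and $0<\int\phi_0<\infty$. For every protocol and $\tau>0$, the function $\phi(\tau)$ is integrable and Lipschitz, with values in $(0,1)$. It attains its maximum, and there $|\nabla\phi|=0<a$. By (4.2), each $K^\vartheta$ is strictly decreasing. Set $I(s)=\int_0^s(U_1-U_2)$, which is continuous, nonnegative, and not identically zero. For $t=T$, the inner integral in (4.1) equals

$$I(T)K^\vartheta(T)+\int_0^TI\,d(-K^\vartheta)>0.\qquad\square$$

For other initial data, such as characteristic functions, it is enough to discount the doses given at the very beginning.

**Theorem 4.4.** *Let $U_1$ and $U_2$ satisfy (H), and suppose that*

$$\int_0^t(1-e^{-\kappa s})(U_1-U_2)(s)\,ds\ge0\quad\text{for all }t\in[0,T].$$

*Then $\phi_1\le\phi_2$ for every measurable $\phi_0:\mathbb R^d\to[0,1]$.*

**Proof.** Convex combinations of $U_1$ and $U_2$ satisfy (H). For each of them, (3.5) and (3.7) give $\mathcal La\le2\omega a$. By (3.3), $a(\phi)/(1-e^{-\kappa t})$ is a subsolution of $\mathcal L$. Hence $k(s)=K^\vartheta(s)/(1-e^{-\kappa s})$ is nonincreasing. Apply Lemma 4.1(i) with $g=(1-e^{-\kappa s})(U_1-U_2)$, and use (4.1). $\square$

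We turn to optimal control. Call a real functional $\Phi$ of the tumor *increasing* if $\Phi(\phi_1)<\Phi(\phi_2)$ whenever $\phi_1\le\phi_2$ and $\phi_1(T)<\phi_2(T)$ everywhere. The first five terms of (2.5) form such a functional if $k_2+k_3>0$. In $\mathbb R^d$, the PSA terms are computed from the excess $p-\alpha_h/\gamma_p$, taken to be integrable.

**Corollary 4.5.** *Let $\phi_0$ satisfy Modica's inequality and $0<\int\phi_0<\infty$, and let $\Phi$ be increasing.*

*(i) For any bounded Borel function $g$ on $[0,U_{\max}]$, every admissible minimizer of $\Phi(\phi)+\int_0^Tg(U)\,dt$ is nonincreasing, up to a null set.*

*(ii) Among admissible protocols with $\int_0^TU\le\tau U_{\max}$, where $0<\tau\le T$, the protocol $U_{\max}\mathbf 1_{(0,\tau)}$ minimizes $\phi(t,x)$ for all $(t,x)$ simultaneously. It is the unique minimizer of $\Phi$.*

**Proof.** The decreasing rearrangement $U^\downarrow$ satisfies $U^\downarrow\succeq U$ and $\int g(U^\downarrow)=\int g(U)$. In (ii), $U_{\max}\mathbf 1_{(0,\tau)}\succeq U$ for every competitor $U$. Both claims follow from Theorem 4.3. $\square$

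**Remark 4.6.** The order $\succeq$ cannot be weakened in Theorem 4.3. The planar front $\Theta\big(x_1/\ell+6M\int_0^t(m-U)\big)$ is an exact solution, and for it $\phi_1\le\phi_2$ is equivalent to $U_1\succeq U_2$.

**Remark 4.7.** The result depends on the pair $(F,h)$ used in [1]. Let $F$ be any smooth potential, positive on $(0,1)$, with nondegenerate minima of value zero at $0$ and $1$. Let $h$ be smooth with $h'(0)=h'(1)=0$, and let $m=0$. Suppose that (a) holds for the standing front $\varphi(x_1)$.

The proof above gives $\mathcal Ah'(\varphi)\le0$, where $\mathcal A=-\lambda\partial_1^2+F''(\varphi)$. Testing with the positive null function $\varphi'$ forces $\mathcal Ah'(\varphi)=0$. Thus $h'(\varphi)$ is a multiple of $\varphi'$, that is, $h'$ is a multiple of $\sqrt F$.

## 5 The complete system

We return to (2.1)–(2.4). As in the simulations of [1], the tumor first grows untreated up to a time $t_0>0$. We put $T_*=T-t_0$.

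**Hypotheses.** The domain $\Omega$ is convex, (H) holds for all $\sigma\ge0$ and $U\in[0,U_{\max}]$, and $\sigma_0$ is Lipschitz. For some $\epsilon_0>0$,

$$\phi_0\le\epsilon_0(1-\phi_0)\sinh\big(\operatorname{dist}(x,\partial\Omega)/\ell\big).\tag{5.1}$$

This holds for every compactly supported $\phi_0$ with $\sup\phi_0<1$. The constant $\epsilon_0$ is then exponentially small in the distance from the support to $\partial\Omega$.

By the maximum principle, $\sigma\le\bar\sigma:=\max\{\|\sigma_0\|_\infty,S_h/\gamma_h,S_c/\gamma_c\}$. Hence $B:=\gamma_{ch}\sigma+S-S_{ch}$ satisfies

$$|B|\le B_*:=|\gamma_{ch}|\bar\sigma+S_{\max}+|S_{ch}|.$$

The Neumann heat semigroup of a convex domain obeys [17, Chapter 3]

$$\|\nabla e^{t\Delta}g\|_\infty\le\min\big\{\|\nabla g\|_\infty,\ (2t)^{-1/2}\|g\|_\infty\big\}.$$

Writing (2.2) as $\sigma_t-\eta\Delta\sigma+\gamma_h\sigma=S_h-B\phi$ and using Duhamel's formula, we obtain

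$$\|\nabla\sigma\|_\infty\le G_*:=\|\nabla\sigma_0\|_\infty+B_*\sqrt{\pi/(2\eta\gamma_h)}.\tag{5.2}$$

Let $\bar m=\sup m^+$, $m_1=\sup|m'|$, and $\gamma_*=\min\{\gamma_h,\gamma_c\}$. Define

$$b=\omega(t_0)+\epsilon_0e^{6M\bar mT}+\frac{3\ell m_1G_*}{2(1-9\mu^2)},\qquad\theta=1-2b(1+10MT_*),$$

$$\chi=\frac{3m_1B_*}{2\gamma_*},\qquad\delta=e^{MT_*}\big(e^{\chi MT_*}-1\big).$$

The three terms of $b$ account for the age of the tumor, the boundary, and the nutrient gradient. The number $\delta$ accounts for the response of the nutrient to the treatment.

**Proposition 5.1.** *For every admissible therapy, $\ell|\nabla\phi|\le a(\phi)+b$ in $[t_0,T]\times\Omega$. If $b\le1/8$, then*

$$\mathcal T(s',s)\,a(\phi(s))\ge\theta\,a(\phi(s'))\qquad\text{for }t_0\le s\le s'\le T.\tag{5.3}$$

**Proof.** *Step 1: the boundary.* Fix $x_0\in\partial\Omega$ and put $z=(x_0-x)\cdot\nu(x_0)$. By convexity, $z\ge\operatorname{dist}(x,\partial\Omega)$ in $\Omega$. Let $E=\epsilon_0e^{3\bar mt}\sinh z$ and $\bar\phi=E/(1+E)$. Since $\bar\phi=\Theta(\log E)$ and $\Theta'=a(\Theta)$,

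$$\bar\phi_t-\Delta\bar\phi-f(\bar\phi)=a(\bar\phi)\Big[3\bar m-c+\frac{1-a'(\bar\phi)}{\sinh^2z}\Big]\ge0.$$

By (5.1), $0\le\phi\le\bar\phi$. Both functions vanish at $x_0$, so $|\nabla\phi|\le\beta:=\epsilon_0e^{3\bar mT}$ on $\Sigma_T$.

*Step 2: the interior.* We subtract first powers rather than squares, a device familiar from vortex theory [18]. For a unit vector $\mathbf e$, let $v=\partial_{\mathbf e}\phi-a(\phi)$, and put $g=3m_1G_*\ge|\nabla c|$. On $\{v>0\}$ we have $|\nabla\phi|^2-a^2\ge v(v+2a)$. There, by (3.5) and (3.3),

$$v_t-\Delta v=f'v+a\,\partial_{\mathbf e}c-2(|\nabla\phi|^2-a^2)\le-\kappa v-2v^2+g/4.$$

For $\tau>0$, the function $\omega(t-\tau)+\beta+g/(4\kappa)$ is a positive supersolution of this inequality. It dominates $v$ on the lateral boundary and as $t\downarrow\tau$, hence everywhere. Letting $\tau\to0$ gives $v\le b$ for $t\ge t_0$.

*Step 3: a subsolution.* Define $y\in C^{1,1}([0,1])$ by

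$$y(r)=a(r)-b^2\ \text{ on }[b,1-b],\qquad y(r)=(1-2b)\min\{r,1-r\}\ \text{ elsewhere}.$$

Then $(1-2b)a\le y\le a$, and (3.4) holds a.e. Where $\phi<b$,

$$\mathcal Ly=(1-2b)(f-\phi f')=-(1-2b)\phi^2(3-c-4\phi)\le0.$$

The same sign holds where $\phi>1-b$, by the symmetry $(\phi,c)\mapsto(1-\phi,-c)$. In the remaining region, $a\ge7b/8$ and $f'\le4a\le1$. Step 2 then gives

$$\mathcal Ly=2(|\nabla\phi|^2-a^2)+b^2f'\le4ab+3b^2\le\tfrac{52}7ab\le10\,b\,y.$$

Since $y(\phi)=0$ on $\Sigma_T$, we conclude that

$$\mathcal T(s',s)\,a(\phi(s))\ge e^{-10b(s'-s)}y(\phi(s'))\ge(1-2b)e^{-10bT_*}a(\phi(s')).$$

In the normalized units $\theta=1-2b-10bT_*$, so (5.3) follows. $\square$

**Theorem 5.2.** *Under the hypotheses of this section, assume $b\le1/8$ and $\delta<\theta$, and set*

$$\Lambda_*=\frac{1+\delta}{\theta-\delta}.$$

*(i) If $(U_1,S)$ and $(U_2,S)$ are admissible and $U_1\succeq\Lambda_*U_2$, then $\phi_1\le\phi_2$ and $p_1\le p_2$ in $Q_T$.*

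*(ii) If $k_6>0$, every optimal control $(U^*,S^*)$ for (2.5) satisfies*

$$U^*(s')\le\Lambda_*U^*(s)\qquad\text{for a.e. }t_0<s<s'<T.$$

*The same holds for every control satisfying the first order conditions.*

**Proof.** Fix an admissible therapy and $s\ge t_0$. Let $(Y_s,Z_s)$ solve the linearized system

$$\mathcal LY=3m'(\sigma)aZ,\qquad Z_t-\eta\Delta Z+(\gamma_h+\gamma_{ch}\phi)Z=-BY\tag{5.4}$$

for $t>s$, with $Y=0$ and $\partial_\nu Z=0$ on the boundary and $(Y,Z)(s)=(a(\phi(s)),0)$. Formula (4.1) holds with $Y_s(t,x)$ in place of $K(s;t,x)$. This follows from the differentiability result [1, Theorem 4.2], whose proof does not use optimality.

By Kato's inequality, $(|Y_s|,|Z_s|)$ is a subsolution of the cooperative system

$$\mathcal LY=3m_1aZ,\qquad Z_t-\eta\Delta Z+\gamma_*Z=B_*Y.$$

Put $E_\chi=e^{(1+\chi)(t-s)/2}$ and $E_0=e^{(t-s)/2}$. By (3.5), $\mathcal La\ge-a/2$, so $(E_\chi a,\ B_*E_\chi/(4\gamma_*))$ is a supersolution. Consequently,

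$$|\mathcal L(Y_s-K(s))|\le\tfrac12\chi E_\chi a\le\mathcal L[(E_\chi-E_0)a].$$

It follows that $|Y_s(t)-K(s;t)|\le\delta\,a(\phi(t))$.

Fix $(t,x)$ and let $\overline K(s)=\sup_{[s,t]}K$. Then $a(\phi(t))=K(t)\le\overline K(s)$, while (5.3) gives $K(s)\ge\theta\overline K(s)$. Thus

$$(\theta-\delta)\overline K(s)\le Y_s(t,x)\le(1+\delta)\overline K(s).$$

Extend $Y_s$ by zero to $t<s$. Since $\overline K$ is nonincreasing,

$$0\le Y_{s'}\le\Lambda_*Y_s\qquad\text{for }t_0\le s\le s'\le T.\tag{5.5}$$

Lemma 4.1(ii) now yields $\phi_1\le\phi_2$, and the maximum principle for (2.3) yields $p_1\le p_2$.

For (ii), the derivative of the state terms of $J$ in a direction $u(t)$ is $-\int_{t_0}^Tu\psi\,ds$, where

$$\begin{aligned}\tfrac13\psi(s)={}&k_1\int_{t_0}^T\!\!\int_\Omega\phi^*Y_s+\int_\Omega\big(k_2\phi^*(T)+k_3\big)Y_s(T)\\&+k_4\int_{t_0}^T\Big(\int_\Omega p^*-p_\Omega\Big)^+\Pi_s\,dt+k_5\Pi_s(T)\end{aligned}$$

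and $\Pi_s(t)=\alpha_{ch}\int_{t_0}^te^{-\gamma_p(t-\tau)}\int_\Omega Y_s(\tau)\,dx\,d\tau$. The right-hand side is a positive linear functional of $Y_s$, and this functional does not depend on $s$. By (5.5), $0\le\psi(s')\le\Lambda_*\psi(s)$. The first order condition reads $U^*=\min\{U_{\max},\psi/k_6\}$, and the claim follows because $\Lambda_*\ge1$. $\square$

**Remark 5.3.** The factor $\Lambda_*$ does not depend on the weights $k_i$. Take the values $\lambda=640\ \mu\mathrm m^2/\text{day}$, $M=2.5/\text{day}$, $t_0=60$ days, and $T_*=21$ days of [1]. Let $\Omega$ be the disc of radius $1500\ \mu$m inscribed in their square. Use their initial tumor, set to zero within distance $\ell$ of the boundary. Then $\phi_0/(1-\phi_0)\le e^{20-|x|/\ell}$, and (5.1) holds with $\epsilon_0=e^{-111}$.

Replace $m$ by a constant in $[0,0.0755]$ and let $U_{\max}\le0.12$. Then $\delta=0$, $b<5\cdot10^{-9}$, and $\Lambda_*<1+10^{-5}$. In this setting no choice of weights with $k_6>0$ gives a visibly rising optimal dose. For the nonconstant $m$ of [1], however, the condition $\delta<\theta$ is very restrictive, and we do not claim that it holds in their simulations.

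## 6 Reversal of the order by the nutrient

A tumor that shrinks leaves more nutrient to its remaining cells, so part of an early dose is lost. We now find when this loss prevails. Let $d\ge2$ and $S=0$, and put

$$\sigma_h=\frac{S_h}{\gamma_h},\quad\sigma_c=\frac{S_c}{\gamma_c},\quad\xi_h=\sqrt{\frac{\gamma_h}\eta},\quad\xi_c=\sqrt{\frac{\gamma_c}\eta},\quad\sigma_I=\frac{\xi_h\sigma_h+\xi_c\sigma_c}{\xi_h+\xi_c},$$

$$\Gamma=\frac{3\,m'(\sigma_I)(\sigma_h-\sigma_c)}{2\ell(\xi_h+\xi_c)}.\tag{6.1}$$

Fix $\lambda$, $T$, $u_{\max}>0$, and a smooth function $V$ with $V,V',V''$ bounded. For $\varepsilon>0$, consider (2.1)–(2.4) with

$$M=\frac\lambda{2\varepsilon^2},\qquad m=\frac{\varepsilon V}{3\lambda},\qquad U=\frac{\varepsilon u}{3\lambda},\qquad0\le u\le u_{\max},$$

and with $\eta,\gamma_h,\gamma_c,S_h,S_c$ all divided by $\varepsilon$. Then $\ell=\varepsilon$, and $\Gamma$ does not depend on $\varepsilon$. We take

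$$\Omega=B_L,\qquad\phi_0=\Theta\big((R_0-|x|)/\varepsilon\big),\qquad\sigma_0=\sigma_h.$$

This initial tumor satisfies Modica's inequality. Put $C_0=\sup|V|+u_{\max}+\lambda(d-1)$, and assume that

$$\mathcal I:=[R_0-C_0T,\ R_0+C_0T]\subset[3,L-3].$$

Let $\sigma^R$ be the stationary Neumann solution of (2.2) with $\phi=\mathbf 1_{B_R}$, and let $s_L(R)$ be its value on $|x|=R$. Define

$$G_L(R)=V(s_L(R))-\lambda(d-1)/R.$$

The next proposition uses the classical barrier method [19, 20]. We include the proof because the controls are only measurable and the nutrient is fast.

**Proposition 6.1.** *If $\varepsilon\to0$ and $u_\varepsilon\to u$ weakly-star, then $\phi^\varepsilon\to\mathbf 1_{B_{R(t)}}$ in $C([0,T];L^1(\Omega))$, where*

$$R'=G_L(R)-u,\qquad R(0)=R_0.\tag{6.2}$$

**Proof.** The solutions are radial, and the bound (5.2) does not depend on $\varepsilon$. Hence

$$W(t,r)=V(\sigma^\varepsilon(t,r))-u_\varepsilon(t)-\lambda(d-1)/r$$

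is Lipschitz in $r\in[1,L]$, with a constant $C_1$ independent of $\varepsilon$. Let $R_\varepsilon'=W(t,R_\varepsilon)$ and $R_\varepsilon(0)=R_0$. Then $|R_\varepsilon'|\le C_0$ and $R_\varepsilon\in\mathcal I$.

Equation (2.1) reads $\mathcal N\phi^\varepsilon=0$, where

$$\mathcal N\phi=\phi_t-\lambda\Delta\phi+\lambda\varepsilon^{-2}(aa')(\phi)-\varepsilon^{-1}\big(V(\sigma^\varepsilon)-u_\varepsilon\big)a(\phi).$$

Choose a smooth, odd, nondecreasing function $\zeta$ with $\zeta(y)=y$ on $[0,1]$ and $\zeta$ constant on $[2,\infty)$. Set

$$y=R_\varepsilon(t)-|x|,\qquad\varrho=\sqrt\varepsilon\,e^{(2C_1+1)t},\qquad H^\pm=\Theta\big((\zeta(y)\pm\varrho)/\varepsilon\big).$$

Take $\varepsilon$ so small that $2\varrho\le1$. A direct computation gives

$$\mathcal NH^\pm=\varepsilon^{-1}a(H^\pm)(\pm\varrho'+\mathcal R^\pm),$$

where $|\mathcal R^\pm|\le C/\varepsilon$ everywhere, and $\mathcal R^\pm=W(t,R_\varepsilon)-W(t,|x|)$ for $|y|\le1$. If $|y|\le2\varrho$, then $|\mathcal R^\pm|\le2C_1\varrho$. Otherwise $a(H^\pm)\le e^{-1/\sqrt\varepsilon}$. Since $(aa')'=1-6a$, we obtain, uniformly in $Q_T$,

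$$\pm\mathcal N(H^\pm\pm\varepsilon^2)\ge\varepsilon^{-1/2}a(H^\pm)+\lambda\big(1-6a(H^\pm)\big)-o(1).$$

The right-hand side is positive for small $\varepsilon$. The inequalities $H^--\varepsilon^2\le\phi^\varepsilon\le H^++\varepsilon^2$ hold initially and on $\Sigma_T$, hence in $Q_T$. It follows that

$$\sup_t\|\phi^\varepsilon(t)-\mathbf 1_{B_{R_\varepsilon(t)}}\|_1\le C\sqrt\varepsilon.$$

Along a subsequence, $R_\varepsilon$ converges uniformly to some $R$. Fix $t_1>0$ and put $v=\sigma^\varepsilon-\sigma^{R(t_1)}$. In terms of the unscaled nutrient parameters,

$$\varepsilon v_t-\eta\Delta v+(\gamma_h+\gamma_{ch}\phi^\varepsilon)v=\big(S_{ch}-\gamma_{ch}\sigma^{R(t_1)}\big)\big(\phi^\varepsilon-\mathbf 1_{B_{R(t_1)}}\big).$$

The $L^1$ estimate on $[t_1-\sqrt\varepsilon,t_1]$ gives $\|v(t_1)\|_1\le Ce^{-\gamma_*/\sqrt\varepsilon}+o(1)$. By (5.2), $v(t_1)\to0$ uniformly in $\Omega$. Dominated convergence in the integral equation for $R_\varepsilon$ yields (6.2). Its solution is unique, so the whole sequence converges. $\square$

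**Theorem 6.2.** *In the setting above, let $\Gamma\ne1$. For every sufficiently large $R_0$, and every $L$ sufficiently large depending on $R_0$, the following hold.*

*(i) Let $u_1\succeq u_2$ be distinct protocols with values in $[0,u_{\max}]$ and the same total dose. Then*

$$\lim_{\varepsilon\to0}\int_\Omega(\phi^\varepsilon_2-\phi^\varepsilon_1)(T)\,dx$$

*exists. It is positive if $\Gamma<1$ and negative if $\Gamma>1$.*

*(ii) Let $k_2+k_3>0$ and $k_6>0$, and let $u_\varepsilon$ minimize*

$$J^\varepsilon(u)=\frac{k_2}2\int_\Omega\phi^\varepsilon(T)^2+k_3\int_\Omega\phi^\varepsilon(T)+\frac{k_6}2\int_0^Tu^2$$

*over $0\le u\le u_{\max}$. Every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon\to\min\{u_{\max},\psi\}$ in $L^2(0,T)$. The function $\psi$ is positive, strictly decreasing if $\Gamma<1$, and strictly increasing if $\Gamma>1$.*

**Proof.** We first determine the sign of $G_L'$. Put $j=d/2-1$, and let $I_j,K_j$ be the modified Bessel functions. Inside $B_R$, $\sigma^R-\sigma_c$ is a multiple of $r^{-j}I_j(\xi_cr)$. Outside, $\sigma_h-\sigma^R$ is a multiple of

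$$r^{-j}\Big(K_j(\xi_hr)+\frac{K_{j+1}(\xi_hL)}{I_{j+1}(\xi_hL)}I_j(\xi_hr)\Big).$$

The coefficient of $I_j$ tends to zero as $L\to\infty$. Matching values and derivatives at $r=R$ shows that $s_L\to s_\infty$ in $C^1_{\rm loc}(0,\infty)$, where

$$s_\infty=\frac{N_c\sigma_c+N_h\sigma_h}{N_c+N_h},\qquad N_c=\xi_c\frac{I_{j+1}(\xi_cR)}{I_j(\xi_cR)},\qquad N_h=\xi_h\frac{K_{j+1}(\xi_hR)}{K_j(\xi_hR)}.$$

The classical large-argument expansions give

$$N_c=\xi_c-\frac{d-1}{2R}+O(R^{-2}),\qquad N_h=\xi_h+\frac{d-1}{2R}+O(R^{-2}).$$

They hold in a complex sector and may therefore be differentiated. Thus

$$s_\infty(R)=\sigma_I+\frac{(d-1)(\sigma_h-\sigma_c)}{2(\xi_h+\xi_c)R}+O(R^{-2}),\qquad G_\infty'(R)=\frac{\lambda(d-1)(1-\Gamma)}{R^2}+O(R^{-3}).$$

Choose $R_0$ and then $L$ so large that $G_L'$ has the strict sign of $1-\Gamma$ on $\mathcal I$.

For (i), let $R_1,R_2$ solve (6.2) for $u_1,u_2$. The difference $X=R_2-R_1$ satisfies $X'=gX+u_1-u_2$, where $g(t)$ is an average of $G_L'$ over a subinterval of $\mathcal I$. Since the total doses agree, integration by parts gives

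$$X(T)=\int_0^T\Big(\int_0^s(u_1-u_2)\Big)\,g(s)\exp\Big(\int_s^Tg\Big)ds.$$

This has the strict sign of $1-\Gamma$, and Proposition 6.1 proves (i).

For (ii), pass to a subsequence with $u_\varepsilon\to u$ weakly-star, and let

$$J^0(u)=\Big(\frac{k_2}2+k_3\Big)|B_{R(T)}|+\frac{k_6}2\int_0^Tu^2.$$

By Proposition 6.1, every competitor $\tilde u$ satisfies

$$J^0(u)\le\liminf J^\varepsilon(u_\varepsilon)\le\limsup J^\varepsilon(u_\varepsilon)\le\lim J^\varepsilon(\tilde u)=J^0(\tilde u).$$

So $u$ minimizes $J^0$. The choice $\tilde u=u$ shows that the $L^2$ norms converge, so the convergence is strong. The first order condition for $J^0$ is $u=\min\{u_{\max},\psi\}$, with

$$\psi(t)=\frac{k_2/2+k_3}{k_6}\,|\partial B_{R(T)}|\exp\Big(\int_t^TG_L'(R(s))\,ds\Big).$$

Finally, $\psi'=-G_L'(R)\psi$ has the sign of $\Gamma-1$. $\square$

**Remark 6.3.** For large spheres, the nutrient replaces the curvature coefficient $\lambda$ by $\lambda(1-\Gamma)$. Such a change of sign is the known mechanism of lateral front instability in activator–inhibitor systems [21].

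The parameters in Table 1 of [1] give $\sigma_I\approx0.376$ g/L and $\Gamma\approx5.08\,m'(\sigma_I)$. That table does not list the center and width of the arctangent $m$. If it is centered at $\sigma_I$, then $\Gamma>1$ for widths below $0.2$ g/L.

## 7 Conclusions

For the free tumor equation, advancing a dose is always beneficial exactly when the initial tumor satisfies Modica's inequality. For such tumors of finite volume, this solves the dose-budget problem globally and makes optimal protocols nonincreasing, without any convexity of the control problem. In the bistable range, every other tumor obeys the same order once early doses are discounted by the weight $1-e^{-\kappa t}$.

For the complete system, our results cover two regimes. With very weak coupling, the order persists up to an explicit factor for mature tumors far from the boundary. For large spherical tumors with a thin interface and a fast nutrient, it reverses at $\Gamma=1$. Together, these results point to nutrient feedback as the cause of the rising doses computed in [1]. They do not prove it for those simulations, which involve an elliptical tumor of moderate size and strong coupling. Whether $\Gamma$ also decides the timing for large nonspherical tumors remains open.

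## References

[1] P. Colli, H. Gomez, G. Lorenzo, G. Marinoschi, A. Reali, E. Rocca, Optimal control of cytotoxic and antiangiogenic therapies on prostate cancer growth, arXiv:2007.05098.

[2] P. Colli, H. Gomez, G. Lorenzo, G. Marinoschi, A. Reali, E. Rocca, Mathematical analysis and simulation study of a phase-field model of prostate cancer growth with chemotherapy and antiangiogenic therapy effects, arXiv:1907.11618.

[3] L. Norton, R. Simon, Tumor size, sensitivity to therapy, and design of treatment schedules, *Cancer Treat. Rep.* 61 (1977).

[4] H. Schättler, U. Ledzewicz, *Optimal Control for Mathematical Models of Cancer Therapies*, Springer, 2015.

[5] L. Almeida, Y. Privat, M. Strugarek, N. Vauchelet, Optimal releases for population replacement strategies: application to Wolbachia, *SIAM J. Math. Anal.* 51 (2019).

[6] G. Nadin, D. Nahmani, N. Vauchelet, Optimal Dirac controls for time-periodic bistable ODEs, application to population replacement, arXiv:2601.08630.

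[7] E. Trélat, J. Zhu, E. Zuazua, Allee optimal control of a system in ecology, *Math. Models Methods Appl. Sci.* 28 (2018).

[8] I. Mazari, The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions, arXiv:2111.04796.

[9] E. Beretta, C. Cavaterra, M. Fornoni, G. Lorenzo, E. Rocca, Mathematical analysis of a model-constrained inverse problem for the reconstruction of early states of prostate cancer growth, arXiv:2404.12198.

[10] P. Gassiat, B. Gess, P.-L. Lions, P. E. Souganidis, Speed of propagation for Hamilton–Jacobi equations with multiplicative rough time dependence and convex Hamiltonians, *Probab. Theory Related Fields* 176 (2020). See also Lemma 3.2 of arXiv:2211.12099.

[11] L. Modica, A gradient bound and a Liouville theorem for nonlinear Poisson equations, *Comm. Pure Appl. Math.* 38 (1985).

[12] T. Ilmanen, Convergence of the Allen–Cahn equation to Brakke's motion by mean curvature, *J. Differential Geom.* 38 (1993).

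[13] A. Banerjee, N. Garofalo, Modica type gradient estimates for reaction-diffusion equations and a parabolic counterpart of a conjecture of De Giorgi, arXiv:1502.05758.

[14] K. Takasao, Existence of weak solution for volume preserving mean curvature flow via phase field method, *Indiana Univ. Math. J.* 66 (2017).

[15] H. M. Soner, Ginzburg–Landau equation and motion by mean curvature, I and II, *J. Geom. Anal.* 7 (1997).

[16] B. Andrews, J. Clutterbuck, Time-interior gradient estimates for quasilinear parabolic equations, *Indiana Univ. Math. J.* 58 (2009).

[17] F.-Y. Wang, *Analysis for Diffusion Processes on Riemannian Manifolds*, World Scientific, 2014.

[18] A. Jaffe, C. Taubes, *Vortices and Monopoles*, Birkhäuser, 1980.

[19] X. Chen, Generation and propagation of interfaces for reaction-diffusion equations, *J. Differential Equations* 96 (1992).

[20] M. Alfaro, D. Hilhorst, H. Matano, The singular limit of the Allen–Cahn equation and the FitzHugh–Nagumo system, *J. Differential Equations* 245 (2008).

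[21] T. Ohta, M. Mimura, R. Kobayashi, Higher-dimensional localized patterns in excitable media, *Physica D* 34 (1989).
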